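\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$\ Proof of #1.\ }

\title[Polyhedral transport problems]{Characterization of the value functions of polyhedral Monge-Kantorovich transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, infinite costs, optimality criteria, convex optimization, computability}
\subjclass[2020]{49Q22, 90C25, 03D35}

\begin{document}

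\begin{abstract}
We consider the Monge-Kantorovich problem on the unit square of the plane with a \emph{polyhedral} cost. Such a cost takes finitely many values, rational or $+\infty$, and its sublevel sets are finite unions of rational polytopes. Let the second marginal be the Lebesgue measure and let the first one run through the mixtures of finitely many rational step densities. We prove that the resulting value functions are exactly the suprema of computable sequences of rational linear forms which are bounded on their effective domain. For continuous piecewise affine costs and for polynomial costs, with rational data and uniform marginals on finite unions of squares, we characterize in the same way the finite-dimensional projections of the sets of optimal plans.

In particular, the optimal value of a single polyhedral problem can be a noncomputable number. The optimality of the identity plan for a polyhedral cost is a $\Pi^0_2$-complete property, even when this plan is known to be cyclically monotone.
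\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two questions are treated in this paper. Both come from L\'eonard's preprint \cite{Leo06}, which studies optimal transport with forbidden pairs as a special case of an abstract convex minimization problem.
\begin{itemize}
\item How special is this case? We show that every convex function on a simplex which is bounded on its domain and can be approached from below by an algorithm is the value function of a planar transport problem with \emph{finitely many rational parameters}. No other function is.
\item How simple can a characterization of the optimal plans be when the cost takes the value $+\infty$? For the same class of costs, we determine the exact logical complexity of optimality. It is strictly higher than that of a test on finite configurations, such as cyclical monotonicity.
\end{itemize}

\subsection*{The Monge-Kantorovich transport problem}

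Let $A$ and $B$ be compact metric spaces carrying probability measures $\mu$ and $\nu$, and let $c:A\times B\to(-\infty,+\infty]$ be lower semicontinuous. Write $P(\mu,\nu)$ for the set of probability measures on $A\times B$ with marginals $\mu$ and $\nu$. The value of the transport problem is
\begin{equation}
V_c(\mu,\nu)=\min\left\{\int c\,d\pi;\ \pi\in P(\mu,\nu)\right\}.\tag{$M\!K$}
\end{equation}
This function of the marginals is denoted by $\Lambda^*$ in \cite{Leo06}. A plan is \emph{optimal} if it is a minimizer and its cost is finite. It is \emph{cyclically $c$-monotone} if it is concentrated on a measurable set $\Gamma$ such that $\sum_{r=1}^n c(a_r,b_r)\le\sum_{r=1}^n c(a_r,b_{r+1})$ for all $n$ and all $(a_r,b_r)\in\Gamma$, where $b_{n+1}=b_1$.

\subsubsection*{Known optimality criteria}

For finite costs, Schachermayer and Teichmann \cite{ST09} proved that a plan $\pi$ of finite cost is optimal if and only if it is cyclically $c$-monotone, and also if and only if there are measurable potentials $\varphi,\psi$ with
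\begin{equation}\label{eq:slack}
\varphi\oplus\psi\le c\ \text{ everywhere},\qquad \varphi\oplus\psi=c\quad\pi\text{-almost everywhere}.
\end{equation}
Cyclical monotonicity remains sufficient when $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set \cite{BGMS09}. Further sufficient conditions are given in \cite{BC09}, and \cite{DKW23} is a survey.

It was announced in \cite{Leo06} that (\ref{eq:slack}) characterizes optimality for every lower semicontinuous cost, with measurable potentials as well as with arbitrary real-valued ones. Neither statement holds in this generality. An optimal plan without measurable potentials is given in \cite[Example 5.1]{BGMS09}. For arbitrary potentials, take the example of Ambrosio and Pratelli \cite{AP03}. The marginals are uniform on $\R/\Z$, $c(a,a)=1$, $c(a,a+\gamma)=0$ for a fixed irrational $\gamma$, and $c=\infty$ elsewhere. The identity plan is not optimal. Yet it satisfies (\ref{eq:slack}) with $\psi=1-\varphi$, where $\varphi$ is any solution of $\varphi(a+\gamma)=\varphi(a)+1$.

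The later papers \cite{Leo11,BLS12} work instead with approximate or finitely additive dual maximizers. One criterion is always valid, by Kellerer's dual equality \cite{Kel84}: a plan $\pi$ of finite cost is optimal if and only if
\begin{equation}\label{eq:eps}
\forall\varepsilon>0,\ \exists\,\varphi,\psi\text{ integrable}:\quad \varphi\oplus\psi\le c,\quad\int(c-\varphi\oplus\psi)\,d\pi<\varepsilon.
\end{equation}

The example of Ambrosio and Pratelli consists of three segments. One may therefore hope to understand completely the costs which are made of finitely many flat pieces.

\subsubsection*{The new characterizations}

Let $U=[0,1]^2$, let $\lambda$ be the Lebesgue measure on $U$ and let $\Delta_m=\{x\in\R_+^m;\ \sum_ix_i=1\}$.

\begin{definition}[Polyhedral data]
A \emph{polyhedral set} is a finite union of compact convex polytopes, of any dimensions, with rational vertices. A \emph{polyhedral cost} is a function $c:U\times U\to\Q\cup\{+\infty\}$ with finitely many values such that $\{c\le r\}$ is polyhedral for each real $r$. A \emph{step function} is a finite rational linear combination of indicators of boxes with rational vertices and sides parallel to the axes. A \emph{step measure} is a probability measure whose density is a step function.
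\end{definition}

A polyhedral cost is lower semicontinuous. Negative values are allowed for convenience; adding a constant removes them. The few notions of computability theory that we need are recalled in Appendix \ref{app:comp}.

\begin{theorem}[The value functions]\label{thm:A}
For $f:\Delta_m\to(-\infty,+\infty]$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item There exist a polyhedral cost $c$ and step measures $\mu_1,\dots,\mu_m$ on $U$ such that
\[
f(x)=V_c(x_1\mu_1+\dots+x_m\mu_m,\lambda)\quad\text{for all }x\in\Delta_m.
\]
\item $f$ is bounded on $\{f<\infty\}$, and it is the supremum on $\Delta_m$ of a computable sequence of linear forms with rational coefficients.
\end{enumerate}
\end{theorem}

\begin{corollary}[The values]\label{cor:values}
A real number is equal to $V_c(\lambda,\lambda)$ for some polyhedral cost $c$ if and only if it is the supremum of a computable sequence of rational numbers.
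\end{corollary}

The next result is the counterpart of Theorem \ref{thm:A} for the plans. It also covers finite costs. If $\mathcal P$ is a set of plans and $u$ is an $\R^d$-valued step function, we call $\{\int u\,d\pi;\ \pi\in\mathcal P\}$ a \emph{projection} of $\mathcal P$.

\begin{theorem}[The sets of plans]\label{thm:B}
For a nonempty set $K\subset\R^d$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $K$ is bounded, and it is the intersection of a computable sequence of closed half-spaces with rational coefficients.
\item $K$ is a projection of $\{\pi\in P(\lambda,\lambda);\ \pi(S)=1\}$ for some polyhedral set $S\subset U\times U$.
\item $K$ is a projection of the set of optimal plans in $P(\lambda,\lambda)$ for some finite, continuous, piecewise affine cost with rational data.
\item $K$ is a projection of the set of optimal plans for some polynomial cost on $\R^2\times\R^2$ with rational coefficients, each marginal being uniform on a finite union of unit squares of the integer grid.
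\end{enumerate}
\end{theorem}

Finally, let $\pi_0\in P(\lambda,\lambda)$ be the identity plan.

\begin{theorem}[The complexity of optimality]\label{thm:C}
The set of polyhedral costs for which $\pi_0$ is optimal is $\Pi^0_2$-complete. The hardness already holds among the costs with values in $\{0,1,+\infty\}$ for which $\pi_0$ has cost $1$ and is cyclically $c$-monotone.
\end{theorem}

\begin{remarks}\
\begin{enumerate}[a.]
\item The representations are exact. For instance, the entropy $\sum_ix_i\log x_i$ is the value function of a polyhedral transport problem. By Tarski's theorem, every nonempty compact convex set which is semialgebraic over $\Q$ satisfies Theorem \ref{thm:B}. Some of these sets are not projections of the feasible set of any semidefinite program \cite{Sch18}.
\item Let $H$ be the halting set. By Corollary \ref{cor:values}, there is a polyhedral cost with value $\sum_{e\in H}2^{-e}$. No algorithm computes the value of this one problem to an arbitrary prescribed accuracy. This cannot happen for the finite costs of Theorem \ref{thm:B}, whose values are obtained by discretization.
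\item By Theorem \ref{thm:C}, optimality for polyhedral costs is not equivalent to any condition of the form ``every finite object passes a decidable test''. Nor is it equivalent to any condition of the form ``some finitely described certificate passes a sequence of decidable tests''. In this sense, the alternation of quantifiers in (\ref{eq:eps}) cannot be removed.
\item Our constructions use the two dimensions of the plane. We prove nothing about transport on an interval, or about a cost which is fixed in advance, such as the quadratic one.
\end{enumerate}
\end{remarks}

\subsection*{Related results}

For finite spaces, De Loera and Onn \cite{DO06} proved that every rational polytope can be represented as a transportation polytope with \emph{three} indices. Ta\c skesen, Shafieezadeh-Abadeh and Kuhn \cite{TSK23} proved that semi-discrete transport is \#P-hard when the dimension grows. Lee, Boche and Kutyniok \cite{LBK23} showed that maximizers of the Kantorovich-Rubinstein dual problem do not depend computably on the marginals. We know of no earlier description of the value functions, or of the projected optimal sets, of a class of continuous transport problems with finite data.

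The form of our answer is modeled on the theorem of Hochman and Meyerovitch \cite{HM10}, which describes the entropies of multidimensional shifts of finite type by one-sided computability. We borrow from them the idea of testing frequencies at a sparse sequence of scales. The representation of a Turing machine by area-preserving affine maps of the plane is due to Moore \cite{Moo91}. Machines running on a random tape were used by Grabowski \cite{Gra14} for the Atiyah problem.

\subsubsection*{The strategy}

We replace the rotation of Ambrosio and Pratelli by $m$ adding machines, called counters. Suppose that a stationary flow of mass advances the $i$th counter at rate $p_i$. Then it produces carries of any given length at a rate proportional to $p_i$. A long carry runs through a block of identical digits, and a Turing machine can use this block as its memory. It computes there the $j$th inequality $\langle\theta^j,p\rangle\ge0$ to be imposed, and adds $\theta^j_i$ to a cyclic register $y^j$. If this register may overflow but not underflow, the inequality must hold.

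The difficulty is that the marginals are prescribed pointwise. Some mass always sits at the bottom of the register, and it has to move. We cancel each underflow against an overflow by exchanging their destinations. This disturbs the counters, and would falsify all the later tests. A second register $s^j$ records the disturbance and forces its mean to vanish. The remaining errors tend to zero with $j$. Since each inequality is tested infinitely often, the outcome is exact.

\subsection*{Outline of the paper}

Section \ref{sec:abs} states two results about an abstract circulation problem. In Section \ref{sec:app}, they are applied to the Monge-Kantorovich problem and the three theorems are derived. The two abstract results are proved in Section \ref{sec:proofs}. The appendices collect standard facts about computability and discretization.

\subsection*{Notation}

We write $\varphi\oplus\psi(a,b)=\varphi(a)+\psi(b)$. The total mass of a measure $\rho$ is $|\rho|$ and its image by a map $F$ is $F_\#\rho$. The range of a register is an interval of integers, written $[0,L)$.

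\section{The abstract circulation problem}\label{sec:abs}

\subsection{Assumptions}

We are given $m\ge1$ and a computable sequence $(\theta^j)_{j\ge1}$ in $\Z^m$. It defines the closed convex cone
\[
C=\{p\in\R^m_+;\ \langle\theta^j,p\rangle\ge0\text{ for all }j\}.
\]
We assume that
\begin{itemize}
\item[$(H)$] $|\theta^j_i|\le j$ for all $i$ and $j$, the vector $\theta^j$ can be computed from $j$ with $O(j)$ bits of memory, and each nonzero term of the sequence occurs infinitely often.
\end{itemize}
This is no restriction on $C$. Given any computable sequence, write $j=2^{k-1}(2l+1)$ and run the computation of its $k$th term for $j$ steps. Let $\theta^j$ be the result if the computation ends and the entries of the result are bounded by $j$ in absolute value. Otherwise let $\theta^j=0$.

\subsection{Counters and registers}

Let
\[
\Sigma=\{0,1,2,3\}^m\times\{0,\dots,255\}^{m+1},\qquad\Omega=\Sigma^{\Z}.
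\]
A point $\omega\in\Omega$ is a tape with $2m+1$ tracks. The uniform product measure on $\Omega$ is denoted by $\lambda$, since it will be identified with the Lebesgue measure on $U$.

For $1\le i\le m$, the digits $z_{i,0},z_{i,1},\dots$ in the cells $0,1,\dots$ of track $i$ form a $4$-adic integer $z_i=\sum_{k\ge0}z_{i,k}4^k$, the $i$th \emph{counter}. Let $T_i:\Omega\to\Omega$ add $1$ to $z_i$. The \emph{depth} $d_i(\omega)$ is the number of consecutive digits $3$ at the beginning of $z_i$. It is almost surely finite.

For $j\ge1$, set
\[
n_j=2^j,\qquad L_j=16^{n_j},\qquad [z_i]_j=\sum_{k=0}^{n_j}z_{i,k}4^k.
\]
On each of the last $m+1$ tracks, the cells $n_j/2\le k<n_j$ hold an integer in $[0,L_j)$, written in base $256$. These integers are the \emph{registers} $y^j$ and $s^j=(s^j_1,\dots,s^j_m)$ of level $j$. Under $\lambda$, all the counters and registers are independent and uniform.

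For $i\ne k$, the map $E^j_{ik}$ exchanges the digits of ranks $0,\dots,n_j$ of $z_i$ and $z_k$. At the same time it modifies $s^j_i$ and $s^j_k$ in such a way that
\begin{equation}\label{eq:book}
[z_i]_j+s^j_i\quad\text{and}\quad[z_k]_j+s^j_k\quad\text{are unchanged.}
\end{equation}
It is defined when the new values of $s_i^j$ and $s_k^j$ lie in $[0,L_j)$, and it is a measure-preserving involution of its domain. We say that $s^j$ is \emph{central} if $4^{n_j+1}\le s^j_l<L_j-4^{n_j+1}$ for all $l$. In this case all the maps $E^j_{ik}$ are defined.

\subsection{Moves and circulations}

The \emph{moves with label $i$} are the pairs $(\omega,\omega')$ obtained as follows.
\begin{itemize}
\item[(M0)] If $d_i(\omega)$ is finite and is not one of the $n_j$, then $\omega'=T_i\omega$.
\item[(M1)] If $d_i(\omega)=n_j$, apply $T_i$ and replace $y^j$ by $y^j+\theta^j_i$ modulo $L_j$. This is an \emph{overflow} if $y^j+\theta_i^j\ge L_j$, and an \emph{underflow} if $y^j+\theta^j_i<0$. An underflow is \emph{forbidden}, and is not a move, when $s^j$ is central.
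\item[(M2)] If $d_i(\omega)=n_j$ and $y^j+\theta^j_i\notin[0,L_j)$, one may also apply $E^j_{ik}T_i$, for any $k\neq i$ for which this is defined, and replace $y^j$ by any $y'\in[0,L_j)$ with $|y'-y^j|\le j$. This is an \emph{exchange} of level $j$.
\end{itemize}

\begin{definition}[Circulation]
A \emph{circulation} is a family $\rho_1,\dots,\rho_m$ of nonnegative measures on $\Omega\times\Omega$ such that $\rho_i$ is concentrated on the moves with label $i$, and the two marginals of $\sum_i\rho_i$ are equal and are bounded above by $\lambda$.
\end{definition}

\subsection{Statement of the abstract results}

\begin{theorem}[The masses of the circulations]\label{thm:circ}
Assume $(H)$.
\begin{enumerate}[(a)]
\item Every circulation satisfies $(|\rho_1|,\dots,|\rho_m|)\in C$.
\item For every $p\in C\cap\Delta_m$, there is a circulation in which the first marginal of $\rho_i$ is $p_i\lambda$ for each $i$.
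\end{enumerate}
\end{theorem}

There are infinitely many kinds of moves. The second result breaks them into finitely many kinds of steps. By a \emph{machine} we mean a nondeterministic Turing machine with alphabet $\Sigma$, without blank symbol, which may be started on any tape of $\Omega$. Its head stands between two cells. In a \emph{transition}, the head crosses one of these two cells, reads and rewrites it, and the state changes. This convention is equivalent to the usual one. A \emph{configuration} is a pair (state, tape), the cells being numbered so that the head stands between $-1$ and $0$.

\begin{proposition}[A machine for the moves]\label{prop:machine}
Assume $(H)$. There is a machine with initial states $q_1,\dots,q_m$, a final state $q_\infty$ and a finite set $Q$ of intermediate states, with the following properties.
\begin{enumerate}[(a)]
\item No transition enters an initial state or leaves $q_\infty$. The transitions leaving $q_i$ end in intermediate states, and these states are different for different $i$.
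\item There is a run from $(q_i,\omega)$ to $(q_\infty,\omega')$ if and only if $(\omega,\omega')$ is a move with label $i$. Such a run is called \emph{complete}.
\item A complete run never repeats a configuration. The complete runs through a given intermediate configuration either all have the same initial tape, or all have the same final tape.
\end{enumerate}
The machine can be computed from a program for the original sequence which defines $C$.
\end{proposition}

\section{Application to the Monge-Kantorovich problem}\label{sec:app}

\subsection{The set of allowed pairs}

Number the symbols of $\Sigma$ from $0$ to $D-1$ and send a tape $\omega$ to the point
\[
(v,w)=\Big(\sum_{k\ge1}\omega_{-k}D^{-k},\ \sum_{k\ge0}\omega_kD^{-k-1}\Big)\in U.
\]
The uniform measure becomes the Lebesgue measure, and each point with irrational coordinates comes from a unique tape. A transition which replaces the symbol $\sigma$ by $\sigma'$ becomes, according to its direction, one of the maps
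\begin{equation}\label{eq:baker}
(v,w)\mapsto\Big(\frac{\sigma'+v}{D},\,Dw-\sigma\Big),\qquad (v,w)\mapsto\Big(Dv-\sigma,\,\frac{\sigma'+w}{D}\Big).
\end{equation}
Its domain is the closed rectangle of those points of $U$ whose image is in $U$. These maps preserve the area and the irrationality of the coordinates.

Take the machine of Proposition \ref{prop:machine} and one copy of $U$ for each of its states. Let $A$ be the disjoint union of the initial and intermediate squares. Let $B$ be the disjoint union of the intermediate squares and the final square. The set $S\subset A\times B$ is the union of the graphs of the transitions and of the diagonals of the intermediate squares. We put $N=\mathrm{card}\,Q+1$.

Let $\alpha_1,\dots,\alpha_m$ be nonnegative measures on $U$ with $\alpha:=\sum_i\alpha_i\le\lambda$. We call this family \emph{routable} if there is a nonnegative measure $\pi$, concentrated on $S$, such that
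\begin{itemize}
\item[-] its marginal $\pi_A$ is $\alpha_i$ on the $i$th initial square and $\lambda$ on each intermediate square;
\item[-] its marginal $\pi_B$ is $\lambda$ on each intermediate square and $\alpha$ on the final square.
\end{itemize}

\begin{proposition}\label{prop:route}\
\begin{enumerate}[(a)]
\item If $(\alpha_1,\dots,\alpha_m)$ is routable, then $(|\alpha_1|,\dots,|\alpha_m|)\in C$.
\item If $p\in C\cap\Delta_m$, then $(p_1\lambda,\dots,p_m\lambda)$ is routable.
\end{enumerate}
\end{proposition}

\begin{proof}
\step{(a)} Disintegrate $\pi$ as $\pi_A(da)\kappa(a,db)$. Let $\eta_0$ be the restriction of $\pi_A$ to the initial squares. Run the Markov chain with kernel $\kappa$ from $\eta_0$, and kill it after it has reached the final square. Its distribution at time $t\ge1$ is a measure $\eta_t$ on $B$. Denote by $\eta_t^Q$ the restriction of $\eta_t$ to the intermediate squares.

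We claim that $\eta_1+\dots+\eta_t\le\pi_B$ for all $t\geq0$. This is trivial for $t=0$. If it holds for $t$, then, since $\pi_A$ and $\pi_B$ agree on the intermediate squares,
\[
\eta_1+\dots+\eta_{t+1}=(\eta_0+\eta_1^Q+\dots+\eta^Q_t)\kappa\le\pi_A\kappa=\pi_B.
\]
Hence $\sum_t|\eta_t|<\infty$, and almost every path reaches the final square. The exit distribution is bounded by $\alpha$ and has mass $|\eta_0|=|\alpha|$, so it is equal to $\alpha$.

The same bound shows that almost every path uses only pairs of $S$ and visits only points with irrational coordinates. Once its diagonal steps are deleted, such a path is a complete run. Let $\rho_i$ be the joint distribution of the initial and final tapes of the paths which start in state $q_i$. By Proposition \ref{prop:machine}-b, $(\rho_i)$ is a circulation, and $|\rho_i|=|\alpha_i|$. We conclude with Theorem \ref{thm:circ}-a.

\step{(b)} Take the circulation of Theorem \ref{thm:circ}-b. Both marginals of $\sum_i\rho_i$ are $\lambda$. Each finite sequence $R$ of transitions leading from an initial state to $q_\infty$ defines a measure-preserving injection $F_R$ on the set of tapes to which it applies. The set of moves with label $i$ is the countable union of the graphs of the $F_R$ with $R$ starting from $q_i$. Making this union disjoint, we can write
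\[
\rho_i=\sum_{R\text{ from }q_i}(\mathrm{id},F_R)_\#(g_R\lambda)
\]
with $g_R\ge0$. The marginal conditions read
\begin{equation}\label{eq:unit}
\sum_Rg_R=1\quad\text{and}\quad\sum_Rg_R\circ F_R^{-1}=1\quad\text{almost everywhere,}
\end{equation}
where undefined terms count as zero.

Push $g_R\lambda$ along each step of $R$, and sum over the steps and over $R$. This gives a measure $\pi'$ on the graphs of the transitions. Its first marginal is $p_i\lambda$ on the $i$th initial square, and its second marginal is $\lambda$ on the final square. On the intermediate squares, both marginals are equal to the same measure $\eta$.

Since the transitions preserve the measure, the density of $\eta$ at a configuration $\zeta$ is the sum of the weights $g_R(\omega)$ of the complete runs $(R,\omega)$ passing through $\zeta$. By Proposition \ref{prop:machine}-c, each run is counted once, and these runs share their initial tape or share their final tape. By (\ref{eq:unit}), the density is at most $1$ almost everywhere. It remains to add to $\pi'$ the measure $\lambda-\eta$, placed on the diagonal of each intermediate square.
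\end{proof}

Two harmless modifications will be used.

\emph{Merging.} Several initial squares may be identified with each other. By Proposition \ref{prop:machine}-a, a pair of $S$ issued from the merged square still determines its label, through the square in which it ends. Proposition \ref{prop:route} then applies, $\alpha_i$ being the first marginal of the part of $\pi$ which is carried by the first steps with label $i$.

\emph{Packing.} A disjoint union of squares is sent onto $U$ by mapping its squares affinely onto horizontal strips of equal heights. The normalized uniform measure becomes $\lambda$. The map is one-to-one outside a null set, so it induces a bijection between plans when the marginals are absolutely continuous. The set $S$ becomes polyhedral. If a pair has several preimages, we give it the smallest of their costs. A cost which is a rational constant on each graph and each diagonal of $S$, and $+\infty$ outside $S$, becomes a polyhedral cost.

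\subsection{Proof of Theorem \ref{thm:A} and Corollary \ref{cor:values}}

\step{(ii)$\Rightarrow$(i)} Write $f=\sup_j\ell_j$, and choose an integer $M\ge1$ with $|f|\le M$ on $\{f<\infty\}$. We apply the construction with $2m$ labels $(i,\pm)$ and the cone
\[
C=\Big\{(p^+,p^-)\in\R_+^m\times\R_+^m;\ \ell_j(p^++p^-)\le M\sum_i(p_i^+-p_i^-)\text{ for all }j\Big\}.
\]
Clearing the denominators puts this cone in the form required in Section \ref{sec:abs}.

For each $i$, merge the initial squares $(i,+)$ and $(i,-)$. Let $\mu_i$ be the uniform probability measure on the union of this merged square and the intermediate squares. Let $\nu$ be the uniform probability measure on $B$. Each of these measures lives on $N$ squares. Set $c=\pm NM$ on the first steps with label $(i,\pm)$, $c=0$ on the rest of $S$, and $c=+\infty$ outside $S$.

Let $x\in\Delta_m$ and let $\pi\in P(\sum_ix_i\mu_i,\nu)$ have a finite cost. Then $N\pi$ routes a family $(\alpha_i^\pm)$ with $\alpha_i^++\alpha_i^-=x_i\lambda$. The masses $p_i^\pm=|\alpha_i^\pm|$ satisfy $p^++p^-=x$. By Proposition \ref{prop:route}-a,
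\[
\int c\,d\pi=M\sum_i(p_i^+-p_i^-)\ge\sup_j\ell_j(x)=f(x).
\]
In particular, there is no plan of finite cost when $f(x)=\infty$.

When $f(x)<\infty$, the vector given by $p^\pm=\frac12(1\pm f(x)/M)\,x$ belongs to $C\cap\Delta_{2m}$. Proposition \ref{prop:route}-b provides a plan whose cost is $f(x)$. Packing $A$ and $B$ into $U$ gives (i).

\step{(i)$\Rightarrow$(ii)} Since $c$ takes finitely many values, $f$ is bounded where it is finite. Consider the discretized costs $c_k$ of Lemma \ref{lem:grid}. Enumerate all $k$, and all rational-valued functions $\varphi,\psi$ on the squares of the $k$th grid such that $\varphi\oplus\psi\le c_k$. Each choice gives a rational linear form
\[
x\mapsto\sum_ix_i\Big(\int\varphi\,d\mu_i+\int\psi\,d\lambda\Big).
\]
By finite linear programming duality, for a fixed $k$ the supremum of these forms on $\Delta_m$ is $V_{c_k}(\sum_ix_i\mu_i,\lambda)$. By Lemma \ref{lem:grid}, the supremum over $k$ is $f$.

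\medskip
Corollary \ref{cor:values} is the case $m=1$. In this case $\mu_1$ is uniform on the whole of $A$, and it becomes $\lambda$ after packing.\qed

\subsection{Proof of Theorem \ref{thm:B}}

\step{(i)$\Rightarrow$(ii)} Enclose $K$ in a simplex with rational vertices $e_1,\dots,e_m$, where $m=d+1$. Each inequality $\langle\xi,\cdot\rangle\ge r$ defining $K$ gives the homogeneous inequality $\sum_ip_i(\langle\xi,e_i\rangle-r)\ge0$. These inequalities define a cone $C$ such that
\[
K=\Big\{\sum_ip_ie_i;\ p\in C\cap\Delta_m\Big\}.
\]
Merge all the initial squares. Then $A$ and $B$ both consist of $N$ squares, and we give them their uniform probability measures. Let $u(a,b)=Ne_i$ when $a$ is in the initial square and $b$ is in a square reached by a first step with label $i$. Let $u=0$ otherwise. If $\pi$ is a plan concentrated on $S$, then $N\pi$ routes a family with $\sum_i\alpha_i=\lambda$, and $\int u\,d\pi=\sum_i|\alpha_i|e_i$. By Proposition \ref{prop:route}, the set of these vectors is $K$. Packing gives (ii).

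\step{(ii)$\Rightarrow$(iii)} Take for $c$ the distance to $S$ in the supremum norm of $\R^4$. It is continuous and piecewise affine with rational data. Since $K$ is nonempty, $V_c(\lambda,\lambda)=0$, and the optimal plans are those concentrated on $S$.

\step{(i)$\Rightarrow$(iv)} Take the sets $A$, $B$ and $S$ of the first part, before packing. Place the squares in the plane at the positions $U+(3r,3r)$, with a different integer $r$ for each square. Extend each transition to an affine map $F$ of the whole plane, and set
\[
c(a,b)=|b-a|^2\prod_F|b-F(a)|^2,
\]
where $|\cdot|$ is the Euclidean norm. It is enough to show that the zero set of this polynomial in $A\times B$ is $S$.

The first factor vanishes exactly on the diagonals of the intermediate squares. Let $F$ come from a transition from $q$ to $q'$. By symmetry, assume that it is of the first type in (\ref{eq:baker}).

If $a$ lies in the square of $q$, the abscissa of $F(a)$ is that of a point of the square of $q'$. Hence $F(a)$ lies in $B$ only if it lies in this square, that is, only if $(a,F(a))$ is in the graph of the transition.

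If $a$ lies in another square, its coordinates relative to the square of $q$ are $(v+t,w+t)$ with $(v,w)\in U$ and $|t|\ge3$. The two coordinates of $F(a)$ then differ by at least $3(D-1/D)-D-1>1$. Hence $F(a)$ lies in none of the squares.

\step{the converse implications} Statement (ii) is also a statement about optimal plans, for the cost which is $0$ on $S$ and $+\infty$ elsewhere. In the three cases, $K$ is the image of a compact convex set of plans by a continuous affine map, see Lemma \ref{lem:grid}-a. It is therefore compact and convex.

The optimal value $V$ is a computable number. It is $0$ in case (ii). In cases (iii) and (iv) the cost is Lipschitz, so that $0\le c-c_k\le\mathrm{const}\cdot2^{-k}$ for large $k$.

For $\xi\in\Q^d$ and an integer $t\ge1$, set
\[
h_t(\xi)=\min_\pi\int\big(\langle\xi,u\rangle+t(c-V)\big)\,d\pi,
\]
where $\pi$ ranges over all the plans. Replacing $\langle\xi,u\rangle$ by its lower semicontinuous envelope changes no integral. By Lemma \ref{lem:grid}, one can therefore enumerate the triples $(\xi,t,r)$ with $r\in\Q$ and $r<h_t(\xi)$.

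Clearly $h_t(\xi)\le\min_K\langle\xi,\cdot\rangle$. Since $u$ is bounded, the minimizers $\pi_t$ satisfy $\int c\,d\pi_t\to V$ as $t\to\infty$. Their cluster points are thus optimal, and so $h_t(\xi)\to\min_K\langle\xi,\cdot\rangle$. Consequently, one can enumerate all the rational half-spaces $\{\langle\xi,\cdot\rangle\ge r\}$ with $r<\min_K\langle\xi,\cdot\rangle$. Their intersection is $K$.\qed

\subsection{Proof of Theorem \ref{thm:C}}

The cost of $\pi_0$ belongs to $\Q\cup\{+\infty\}$, and is computed from the areas of finitely many rational polygons. By Lemma \ref{lem:grid}, $\pi_0$ is optimal if and only if this cost is finite and
\[
\forall l\ge1,\ \exists k\geq1:\quad V_{c_k}(\lambda,\lambda)>\int c\,d\pi_0-1/l.
\]
This is a $\Pi_2^0$ condition.

For the hardness, let $W$ be the set enumerated by a given program, and let $w_j$ be the number of its elements produced within $j$ steps. Take $m=2$ and
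\[
C=\{p\in\R_+^2;\ w_jp_1\le p_2\text{ for all }j\}.
\]
This cone contains a point with $p_1>0$ if and only if $W$ is finite.

Identify the two initial squares and the final square with a single \emph{main square}, so that $A=B$. Add the diagonal of the main square to $S$. Set $c=0$ on the first steps with label $1$, $c=1$ on the rest of $S$, and $c=+\infty$ outside $S$. Pack $A$ and $B$ in the same way. The resulting polyhedral cost is computed from the program, and $\int c\,d\pi_0=1$.

Let $\pi$ be a plan of finite cost. Once its part on the diagonal of the main square is removed, $N\pi$ routes a family $(\alpha_1,\alpha_2)$, and $\int c\,d\pi=1-|\alpha_1|/N$. By Proposition \ref{prop:route}, a plan cheaper than $\pi_0$ exists if and only if $W$ is finite. Thus $\pi_0$ is optimal if and only if $W$ is infinite, which is a $\Pi^0_2$-complete property.

It remains to check cyclical monotonicity. Let $\Gamma$ be the part of the diagonal lying above the points with irrational coordinates. A violation in $\Gamma$ would give a closed path of pairs of $S$ containing a first step with label $1$. Delete the diagonal steps and cut the path at its visits to the main square. We obtain $r\ge1$ successive moves leading from a tape back to itself. Each move adds $1$ to the $4$-adic integer $z_1+z_2$, because the maps $E^j_{ik}$ preserve this sum. Hence $r=0$, a contradiction.\qed

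\section{The proofs of the results of Section \ref{sec:abs}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:circ}-a}

Let $p_i=|\rho_i|$. Fix a level $J$ and write
\[
\theta=\theta^J,\qquad n=n_J,\qquad L=L_J,\qquad\varepsilon=3\cdot4^{-n-1}.
\]
We test the circulation against the bounded function
\[
\Phi=y^J-\sum_{l=1}^m\theta_l\Big(z_{l,n}-\varepsilon[z_l]_J-\varepsilon\sum_{j<J}s^j_l\Big).
\]
Write $\delta\Phi=\Phi(\omega')-\Phi(\omega)$. Since the two marginals of $\sum_i\rho_i$ are equal,
\begin{equation}\label{eq:zero}
\sum_i\int\delta\Phi\,d\rho_i=0.
\end{equation}

The map $T_i$ changes $z_{i,n}-\varepsilon[z_i]_J$ by $\1_{\{d_i=n\}}-\varepsilon$. Indeed, if $d_i\le n$, then $[z_i]_J$ increases by $1$, and $z_{i,n}$ increases by $1$ if $d_i=n$ and is unchanged otherwise. If $d_i>n$, the change is $-3+\varepsilon(4^{n+1}-1)=-\varepsilon$.

For $j<J$, the map $E^j_{ik}$ does not touch the digits of rank $n$, and it changes $[z_l]_J$ and $[z_l]_j$ by the same amount. By (\ref{eq:book}), it leaves $\Phi$ unchanged.

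A move with label $i$ therefore satisfies $\delta\Phi=\varepsilon\theta_i$, with three exceptions.
\begin{itemize}
\item[-] For an overflow of level $J$, $\delta\Phi=\varepsilon\theta_i-L\le\varepsilon\theta_i$.
\item[-] For an underflow of level $J$, $\delta\Phi=\varepsilon\theta_i+L$.
\item[-] For an exchange of level $j\ge J$, $\delta\Phi\le\varepsilon\theta_i+14J$. Indeed, $y^J$ changes by at most $J$, the registers of lower levels do not change, two counters are modified, $|z_{l,n}-\varepsilon[z_l]_J|\le3$ and $|\theta_l|\le J$. This gives $|\delta\Phi|\le13J$.
\end{itemize}

The first marginal of $\sum_i\rho_i$ is at most $\lambda$. The mass of a set of moves is thus at most the $\lambda$-measure of the set of their starting points. For each $i$ and $j$,
\[
\lambda\big(d_i=n_j,\ y^j+\theta^j_i\notin[0,L_j)\big)\le4^{-n_j}\,j/L_j.
\]
Hence the exchanges of levels $j\ge J$ have a total mass at most $m4^{-n}\sum_{j\ge J}j/L_j$.

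An underflow of level $J$ requires in addition that $s^J$ be not central. This is an independent event, of probability at most $2m4^{n+1}/L=8m4^{-n}$. These underflows therefore have a total mass at most $m4^{-n}(J/L)\cdot8m4^{-n}$.

Inserting these bounds in (\ref{eq:zero}) and dividing by $\varepsilon$, we obtain
\[
\langle\theta^J,p\rangle\ge-\frac{4m}{3}\Big(8mJ4^{-n_J}+14J\sum_{j\ge J}\frac{j}{L_j}\Big).
\]
The right-hand side tends to $0$ as $J\to\infty$. By $(H)$, each nonzero term of the sequence $(\theta^j)$ occurs at arbitrarily high levels. Hence $p\in C$.\qed

\subsection{Proof of Theorem \ref{thm:circ}-b}

Let $G_i$ be the map defined by (M0) and (M1) when the prohibition is ignored. It adds $1$ to $z_i$ and rotates a register by an amount which depends only on $z_i$. It therefore preserves $\lambda$. The measures
\[
\rho_i^0=p_i\,(\mathrm{id},G_i)_\#\lambda
\]
have the required marginals, but they charge forbidden underflows. We remove these level by level. The modifications at different levels concern disjoint parts of each $\rho_i^0$, so they can all be made together.

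Fix $j$ and write $\theta=\theta^j$ and $L=L_j$. Since $p\in C$,
\begin{equation}\label{eq:beta}
\beta:=\sum_{k:\,\theta_k>0}\theta_kp_k\ \ge\sum_{i:\,\theta_i<0}|\theta_i|p_i.
\end{equation}
If $\beta=0$, no underflow of level $j$ is charged. Suppose that $\beta>0$, and consider any quadruple $(i,k,y,y')$ with
\[
\theta_i<0<\theta_k,\qquad0\le y<|\theta_i|,\qquad L-\theta_k\le y'<L.
\]
Let $X$ be the set of tapes with $d_i=n_j$, $y^j=y$ and $s^j$ central. For $\omega\in X$, let $\tilde\omega$ be the tape $T_k^{-1}E^j_{ik}T_i\omega$, in which $y^j$ is then replaced by $y'$.

In $E^j_{ik}T_i\omega$, the counter $z_k$ begins with exactly $n_j$ zeros. Hence $\omega\mapsto\tilde\omega$ is a measure-preserving injection of $X$ into $\{d_k=n_j,\ y^j=y'\}$. The pair $(\omega,G_i\omega)$ is a forbidden underflow with label $i$, and $(\tilde\omega,G_k\tilde\omega)$ is an overflow with label $k$. We remove these two pairs with the weight
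\[
\frac{p_ip_k}{\beta}\,\1_X(\omega)\,\lambda(d\omega),
\]
and we insert, with the same weight,
\[
(\omega,G_k\tilde\omega)\ \text{ with label }i,\qquad(\tilde\omega,G_i\omega)\ \text{ with label }k.
\]
This changes neither the first marginal of any label nor the second marginal of the sum.

The inserted pairs are exchanges. Apart from the register $y^j$, we have $G_k\tilde\omega=E^j_{ik}T_i\omega$. Since $E^j_{ki}=E^j_{ik}$ is an involution, we also have $G_i\omega=E^j_{ki}T_k\tilde\omega$ apart from $y^j$. In the first pair, $y^j$ goes from $y$ to $y'+\theta_k-L$, and both values lie in $[0,j)$. In the second pair, it goes from $y'$ to $y+\theta_i+L$, and both values lie in $[L-j,L)$. So (M2) is satisfied in both cases.

We do this for all the quadruples. From a forbidden underflow with label $i$, we have removed the density
\[
\sum_{k:\,\theta_k>0}\theta_k\,\frac{p_ip_k}{\beta}=p_i,
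\]
which is all of it. From an overflow with label $k$, we have removed at most
\[
\sum_{i:\,\theta_i<0}|\theta_i|\,\frac{p_ip_k}{\beta}\le p_k,
\]
by (\ref{eq:beta}). The resulting measures are thus nonnegative and concentrated on moves.\qed

\subsection{Proof of Proposition \ref{prop:machine}}

Cells are named here by their positions in the initial tape. A run starting from $q_i$ has three phases, which use disjoint sets of states. The label $i$ is kept in the finite control throughout.

\emph{Opening.} The machine stores in its control the digit of track $i$ in cell $-1$, and writes the mark $2$ in its place. It then moves to the right from cell $0$, as long as it reads the digit $3$ on track $i$. It replaces this digit by a freely chosen bit in the even cells, and by $0$ in the odd cells. In the first cell which does not carry a $3$, namely the cell $n=d_i(\omega)$, it stores the digit and writes a second mark $2$. From this point on, the machine is deterministic.

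\emph{Computation.} The head works between the two marks. The odd cells of track $i$ are now blank memory. By grouping the cells in blocks of a fixed length, we obtain a work tape of length proportional to $n$, over as large a finite alphabet as we wish.

The machine tests whether $n=2^j$ for some $j\ge1$. If not, it goes to the last phase. If so, it computes $\theta^j_i$. It then reads in the free bits the number of an option: either (M1), or (M2) with given values of $k$ and $y'-y^j$. There are at most $1+m(2j+1)$ options. If the number is invalid or the option is not an allowed move, the machine stops. Otherwise it updates $y^j$ and $s^j$.

These registers and the relevant digits of $z_k$ lie in the cells $0,\dots,n$. The value of $[z_i]_j$ after the increment is $(z_{i,n}+1)4^n$, which is known from the stored digit $z_{i,n}$. The tests and updates are comparisons, additions and subtractions, performed in place, digit by digit. By $(H)$, the whole phase needs $O(\log n)$ auxiliary bits. There is thus enough room when $n\ge n_*$, for an integer $n_*$ which is computed from the program.

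When $n<n_*$, the machine reads the cells $0,\dots,n$ into its control and uses a finite table. In this case the option is given by a bounded free choice, made at the first step and kept in the control.

\emph{Closing.} The machine sweeps from the right mark to the left mark. On track $i$, it writes $z_{i,n}+1$ in cell $n$ and $0$ in the cells $n-1,\dots,0$. For an exchange, it also swaps the tracks $i$ and $k$ in each of these cells as it goes. It restores cell $-1$, returns to its initial position and enters $q_\infty$.

\medskip
Properties (a) and (b) hold by construction. Let us check (c). A configuration of the opening phase determines the initial tape. Indeed, the left mark is the first $2$ on track $i$ to the left of the head, except just after the first step, when it is the adjacent cell on the right. The cells between this mark and the head carried the digit $3$, and the erased digit of cell $-1$ is in the control. A configuration of the other two phases determines the final tape, because the machine is then deterministic.

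Finally, no configuration is repeated during the opening, since the head moves steadily to the right after the first step and its position relative to the left mark can be read from the configuration. None is repeated later, since a deterministic run which repeats a configuration never ends.\qed

\appendix

\section{A short reminder about computability}\label{app:comp}

A sequence of rational numbers or vectors is \emph{computable} if an algorithm produces its $j$th term from $j$. A real number is \emph{computable} if an algorithm produces from $j$ a rational approximation within $2^{-j}$.

A set of finite objects $e$ is $\Pi^0_1$, $\Sigma^0_2$ or $\Pi^0_2$ if it is defined, respectively, by a condition
\[
\forall k\,\mathcal R(e,k),\qquad\exists l\,\forall k\,\mathcal R(e,l,k),\qquad\forall l\,\exists k\,\mathcal R(e,l,k),
\]
where $\mathcal R$ is decidable. A $\Pi^0_2$ set is \emph{complete} if every $\Pi^0_2$ set is its inverse image under a computable map. A $\Pi^0_2$-complete set is not $\Sigma^0_2$, and so it is not $\Pi_1^0$. The set of programs which enumerate an infinite set is $\Pi^0_2$-complete. See \cite[Chapter IV]{Soa87} for these facts.

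We also use Tarski's theorem \cite{Tar51}: the truth of a first-order sentence about the ordered field $\R$, with rational coefficients, is decidable.

\section{Discretization of a lower semicontinuous cost}

Let $A$ and $B$ be finite unions of closed unit squares of the integer grid. Let $\mu$ and $\nu$ be absolutely continuous probability measures on them, and let $c:A\times B\to(-\infty,+\infty]$ be lower semicontinuous. The $k$th grid consists of the dyadic squares of side $2^{-k}$. On the product of two such squares, let $c_k$ be the largest multiple of $2^{-k}$ which exceeds neither $k$ nor the minimum of $c$ on the closed product.

\begin{lemma}\label{lem:grid}\
\begin{enumerate}[(a)]
\item For any step function $u$, the map $\pi\mapsto\int u\,d\pi$ is weakly continuous on the compact set $P(\mu,\nu)$.
\item $V_{c_k}(\mu,\nu)$ increases to $V_c(\mu,\nu)$.
\item If $\mu,\nu$ are step measures and the epigraph of $c$ is semialgebraic over $\Q$, then $V_{c_k}(\mu,\nu)$ is the value of a finite linear program with rational coefficients, which is computed from $k$ and the data.
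\end{enumerate}
\end{lemma}

\begin{proof}
The boundary of a box lies in finitely many hyperplanes on which one coordinate is constant. Since the marginals are absolutely continuous, it is null for every plan. This gives (a).

Outside the boundaries of the grids, $c_k$ increases to $c$ by lower semicontinuity. Hence $V_{c_k}$ increases and is at most $V_c$. Let $\pi_k$ be optimal for $c_k$, and let $\pi$ be a cluster point of $(\pi_k)$. For $l\le k$ we have $\int c_l\,d\pi_k\le V_{c_k}$. By (a), $\int c_l\,d\pi\le\sup_kV_{c_k}$ for each $l$. Monotone convergence gives (b).

The cost $\int c_k\,d\pi$ depends only on the masses of the products of grid squares. Every nonnegative matrix with the correct row and column sums comes from a plan, obtained by taking a product measure on each block. The values of $c_k$ are computed by Tarski's theorem. This gives (c).
\end{proof}

\end{document}
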